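# Exact bankrupt control in continuous-time mean–variance asset–liability management

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asset–liability management; Mean–variance formulation; Bankrupt control; Chance constraint; Lagrangian duality; Optimal stopping

## Abstract

We study continuous-time mean–variance asset–liability management under bounds on the probabilities of first bankruptcy in given periods. The bounds apply to the probabilities themselves, not to Tchebycheff estimates of them, and are assumed strictly feasible. The market has a riskless asset and a constant market price of risk. The liability is an Itô process that need not be hedgeable or Markovian. We prove that, for each value of the scalar embedding parameter, the problem has the same value as a convex program in which fractions of the liability may be written off, and that it has no Lagrangian duality gap. For bounds on cumulative bankruptcy probabilities, we express the dual function through optimal stopping. For these bounds we also prove that the embedded problem has a unique optimal trading strategy, under regularity, nondegeneracy and nonsatiation conditions, provided some traded risk with a nonzero premium does not affect the hedged liability. If the market is complete and the liability is fairly priced, the optimal strategy under cumulative bounds replicates a knock-out option until bankruptcy.

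## 1. Introduction

Mean–variance portfolio selection originates with Markowitz [1]. Its dynamic versions were solved by Li and Ng [2] and Zhou and Li [3], who embedded them in families of quadratic problems. Sharpe and Tint [4] brought liabilities into the single-period model. Dynamic asset–liability (AL) problems were then solved by Leippold et al. [5] in discrete time, and by Chiu and Li [6] and Xie et al. [7] in continuous time.

The optimal strategies of these models can lead to bankruptcy before the horizon. Bielecki et al. [8] prohibited negative wealth in a complete market. With an unhedgeable liability prohibition is usually impossible, and one can only bound the probability of bankruptcy. Zhu et al. [9] proposed such a control for multi-period portfolio selection, and Li and Li [10] carried it over to AL management. Both papers replace the probability of first bankruptcy by a Tchebycheff bound, and [10] assumes that the resulting problem has no duality gap. Li and Li observed that the substitution makes the strategy too conservative. They asked for a treatment that avoids it, and for a continuous-time model.

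Exact probability constraints are best understood at the terminal date; see Föllmer and Leukert [11] and Basak and Shapiro [12]. Even there, Leung et al. [13] showed that passing to a randomized, convex problem can change the value. Bouchard et al. [14] treated solvency at finitely many dates in a complete Markovian market. Bayraktar and Young [15] solved a stationary consumption problem under a lifetime ruin constraint, and in [16] they related a Markovian ruin problem to a game of control and stopping. In general stochastic control, Pfeiffer et al. [17] developed Lagrangian duality for expectation constraints, and Patil et al. [18] proved strong duality for an exit-time constraint under a structural assumption on dynamics and cost. Recently, Bouchard et al. [19] studied AL management under a continuous expectation constraint by PDE methods, with Markovian dynamics and bounded controls.

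We know of no convex formulation of the mean–variance problem with exact first-passage constraints and an unhedgeable liability, nor of any theorem giving existence or uniqueness of its optimal strategy. The feasible strategies do not form a convex set, and the control is unbounded and enters the volatility. This paper addresses both questions of [10] in a market with a riskless asset and a constant market price of risk. Assuming strict feasibility, we obtain three results.

(i) For any linear bounds on the probabilities of first bankruptcy, including the period-by-period bounds of [10], the embedded problem has the same value as an explicit convex program. It has no duality gap, and nearly optimal strategies can be constructed from a solution of the program (Theorems 4.1 and 5.1).

(ii) For monotone bounds, which include all bounds on cumulative bankruptcy probabilities, the dual function is the value of a game of control and stopping (Theorem 5.2).

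(iii) For monotone bounds, under conditions (H1)–(H3) and (11) below, the convex program is solved by an ordinary trading strategy. This is the unique optimal strategy of the embedded problem (Theorem 5.3). The main condition is that some rewarded traded risk does not affect the hedged liability.

The convex program combines randomized stopping times [20] with the perspective construction of disjunctive programming [21]. Its interpretation resembles the use of downsizing in dynamic contracting [22]. What is new is that the program is exact for first-passage constraints in an incomplete market, and that in case (iii) its optimum uses no randomization.

Section 2 states the model and its auxiliary problem. Section 3 introduces the convex program, and Section 4 relates it to the auxiliary problem. Sections 5 and 6 solve the Lagrangian problem and the mean–variance model. Section 7 gives examples and Section 8 concludes. The longer proofs are in the appendices.

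## 2. Problem formulation

Let $W$ and $B$ be independent Brownian motions on $[0,T]$, of dimensions $n\ge1$ and $d\ge0$, with augmented filtration $(\mathcal F_t)$. Write $\mathcal L^2$ for the progressively measurable processes that are square integrable under $dt\otimes d\mathrm P$.

The market has a riskless asset and $n$ risky assets driven by $W$, with an invertible volatility matrix and a constant market price of risk $\theta$. All amounts are discounted. Put $W^\theta_t=W_t+\theta t$. A *strategy* is a process $u\in\mathcal L^2$ of exposures to $W$. The wealth and the liability follow

$$dx_t=u_t\cdot dW^\theta_t,\qquad dl_t=\nu_t\,dt+\beta_t\cdot dW_t+c_t\cdot dB_t. \tag{1}$$

Here $\nu,\beta,c$ are progressively measurable and $\mathrm E[(\int_0^T(\nu^2+|\beta|^2+|c|^2)dt)^2]<\infty$.

Let $s_t=x_t-l_t$ be the surplus, and let $b_t$ be a deterministic, continuously differentiable disaster level with $b_0<s_0$. Put $S_t=s_t-b_t$. From now on $u$ denotes the exposure in excess of the hedge $\beta$. Then

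$$S_t=S_0+\int_0^tu\cdot dW^\theta-L_t,\qquad L_t=\int_0^ta_r\,dr+\int_0^tc\cdot dB, \tag{2}$$

where $a=\nu+\dot b-\theta\cdot\beta$. We call $L$ the hedged liability.

The time of bankruptcy is $\tau=\inf\{t\le T:S_t\le0\}$, with $\inf\emptyset=\infty$. As in [10], trading may continue after $\tau$, and the terminal date is not controlled. Fix dates $0=t_0<\dots<t_N=T$ and let

$$\pi_k=\mathrm P(t_{k-1}\le\tau<t_k)\quad(k=1,\dots,N).$$

The *exact bankrupt control* is

$$Q\pi\le\alpha, \tag{3}$$

where $Q$ is a given nonnegative matrix with $N$ columns and $\alpha$ is a given vector. The identity matrix gives the period-by-period control intended in [10]. We call the control *monotone* if each row of $Q$ is nonincreasing. The cumulative bounds $\mathrm P(\tau<t_k)\le\alpha_k$ are monotone, as is a single bound on $\mathrm P(\tau<T)$.

**Standing assumption.** Some strategy satisfies every inequality in (3) strictly.

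For a risk aversion $\omega>0$, the exact mean–variance model $(\mathrm{EMV}(\omega,\alpha))$ is

$$\begin{cases}\max\limits_u & \mathrm E[s_T]-\omega\mathrm{Var}(s_T)\\ \text{subject to} & (2)\text{ and }(3).\end{cases}$$

Following [2,3], we introduce for $\gamma\in\mathbb R$ the auxiliary problem $(\mathrm A(\gamma,\alpha))$:

$$\begin{cases}\min\limits_u & \mathrm E[(S_T-\gamma)^2]\\ \text{subject to} & (2)\text{ and }(3).\end{cases}$$

Denote the values of these two problems by $V$ and $C(\gamma)$. The parameter $\gamma$ is fixed in Sections 3–5.

## 3. A convex form of the auxiliary problem

We first treat the time after bankruptcy, when no constraint remains. This is classical mean–variance hedging [23].

We use the following fact on linear backward equations [24]. For $q\in\{2,4\}$ and $\xi\in L^q(\mathcal F_T)$, there is a unique adapted square-integrable triple $(Y,\zeta,\varphi)$ with

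$$\xi=Y_t+\int_t^T\zeta\cdot dW^\theta+\int_t^T\varphi\cdot dB,$$

and it satisfies

$$\mathrm E\Big[\sup_t|Y_t|^q+\Big(\int_0^T(|\zeta|^2+|\varphi|^2)dt\Big)^{q/2}\Big]\le \mathrm{const}\cdot\mathrm E[|\xi|^q]. \tag{4}$$

Take $\xi=L_T$, keep the notation $\zeta,\varphi$ for this choice, and put $h=Y-L$. Then $h_t$ is the conditional expectation of $\int_t^Ta_r\,dr$ under the measure that makes $(W^\theta,B)$ a Brownian motion. Define

$$e_t=\exp(-|\theta|^2(T-t)),\qquad g_t(x)=e_t(x-h_t-\gamma)^2+\mathrm E\Big[\int_t^Te_r|\varphi_r|^2dr\,\Big|\,\mathcal F_t\Big].$$

Itô's formula for $e(S-h-\gamma)^2$ gives, for every stopping time $\sigma\le T$,

$$\mathrm E[(S_T-\gamma)^2|\mathcal F_\sigma]=g_\sigma(S_\sigma)+\mathrm E\Big[\int_\sigma^Te_t|u_t-\zeta_t+\theta(S_t-h_t-\gamma)|^2dt\,\Big|\,\mathcal F_\sigma\Big]. \tag{5}$$

Hence the unique best continuation after bankruptcy is the feedback

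$$u_t=\zeta_t-\theta(S_t-h_t-\gamma), \tag{6}$$

and it costs $G_\tau$, where $G_t=g_t(0)$. The process $G$ is continuous and nonnegative, with $G_T=\gamma^2$. By (4) and Doob's inequality, $G^*=\sup_tG_t$ is integrable.

Now imagine an investor who must stay solvent, but may write off any fraction of the liability at the unit price $G_t$.

**Definition 3.1.** A *plan* is a pair $(p,v)$ such that $p$ is adapted, nonincreasing and $[0,1]$-valued, $p_0=1$, $v\in\mathcal L^2$, and

$$M_t:=S_0+\int_0^tv\cdot dW^\theta-\int_0^tp\,dL\ \ge0\qquad(0\le t\le T). \tag{7}$$

Let $\mu=-dp$ be the measure of write-offs on $[0,T]$, with the conventions $p_{0-}=1$ and $p_{T+}=p_T$. Put

$$\Phi(p,m)=\frac{(m-\gamma p)^2}{p}\quad(p>0),\qquad\Phi(0,0)=0,\qquad\Phi(0,m)=\infty\quad(m\ne0).$$

This function is convex, positively homogeneous and lower semicontinuous. To a plan we assign

$$J=\mathrm E\Big[\Phi(p_T,M_T)+\int G\,d\mu\Big],\qquad\pi_k=\mathrm E[p_{t_{k-1}}-p_{t_k}]. \tag{8}$$

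The *write-off problem* $(\mathrm R(\gamma,\alpha))$ is to minimize $J$ over plans with $Q\pi\le\alpha$. Its objective is convex and all its constraints are linear.

Every strategy defines a plan, namely $p_t=1_{\{t\le\tau\}}$ and $v=pu$. This plan has the same vector $\pi$ as the strategy. By (5), it has $J\le\mathrm E[(S_T-\gamma)^2]$, with equality exactly when (6) is used after $\tau$.

**Theorem 3.1.** *Problem $(\mathrm R(\gamma,\alpha))$ has an optimal plan, and its value is at most $C(\gamma)$.*

**Proof.** See Appendix A. □

## 4. The relation between the auxiliary and write-off problems

The real investor cannot write off part of a liability. He can, however, make a rapid bet that either ruins him or raises his surplus. We use such bets to realize $p_t$ as a survival probability given the market path, and $M_t/p_t$ as the surplus of a survivor.

**Theorem 4.1.**

*(i) For every plan with $J<\infty$ and every $\varepsilon>0$, there is a strategy with $\mathrm E[(S_T-\gamma)^2]\le J+\varepsilon$ whose bankruptcy probabilities differ from the $\pi_k$ of the plan by at most $\varepsilon$.*

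*(ii) Problems $(\mathrm A(\gamma,\alpha))$ and $(\mathrm R(\gamma,\alpha))$ have the same value.*

**Proof.** See Appendix B. □

**Remark 4.1.** It follows that $C(\gamma)$ is jointly convex in the initial capital $S_0$ and the tolerances $\alpha$, on the set where (3) is strictly feasible.

## 5. Solving the Lagrangian problem

For a vector $\lambda\ge0$, the Lagrangian problem $(\mathrm L(\lambda,\gamma))$ is

$$H(\lambda)=\inf_u\big\{\mathrm E[(S_T-\gamma)^2]+\lambda\cdot(Q\pi-\alpha)\big\}.$$

**Theorem 5.1.** *There is no duality gap, and the dual problem has a solution: $C(\gamma)=\max_{\lambda\ge0}H(\lambda)$.*

**Proof.** Strategies define plans, and plans are approximated by strategies by Theorem 4.1(i). So $H$ is also the dual function of $(\mathrm R(\gamma,\alpha))$. That problem is convex, has value $C(\gamma)$, and satisfies Slater's condition for the finitely many constraints (3). The Lagrange multiplier theorem applies. □

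For the rest of this section the control is monotone. Replacing $p$ by its left-continuous version leaves $M$ unchanged and does not lower any $p_{t_k}$. Summation by parts shows that $Q\pi$ does not increase. Nor does $J$, because

$$\Phi(p_{T-},M_T)\le\Phi(p_T,M_T)+\gamma^2(p_{T-}-p_T).$$

We may therefore restrict attention to left-continuous plans, for which $p_t=1-\mu[0,t)$ and $\mu$ is carried by $[0,T)$.

Let $\ell(t)=\sum_i\lambda_iQ_{ik}$ for $t_{k-1}\le t<t_k$, and put $K=G+\ell$. The function $\ell$ is nonnegative and nonincreasing. Then $H(\lambda)+\lambda\cdot\alpha$ is the minimum over left-continuous plans of

$$\mathrm E\Big[\Phi(p_T,M_T)+\int K\,d\mu\Big]. \tag{9}$$

The minimum is attained, by the argument of Appendix A.

Let $\psi(y)=\gamma^2-((\gamma-y)^+)^2$. Let $\mathcal Y$ be the set of processes

$$dY_t=-\kappa_t\,dt-Y_t\,\theta\cdot dW_t+z_t\cdot dB_t,\qquad Y_0\in\mathbb R,\quad\kappa,z\in\mathcal L^2,\quad\kappa\ge0. \tag{10}$$

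The next formula is a non-Markovian, finite-horizon counterpart of the duality in [16].

**Theorem 5.2.** *If the control is monotone, then*

$$H(\lambda)=\sup_{Y\in\mathcal Y}\ \inf_\sigma\ \mathrm E\Big[K_\sigma1_{\{\sigma<T\}}+\psi(Y_T)1_{\{\sigma=T\}}+2\int_0^\sigma(aY+c\cdot z)dt-2Y_0S_0\Big]-\lambda\cdot\alpha,$$

*where $\sigma$ ranges over stopping times with values in $[0,T]$.*

**Proof.** See Appendix C. □

The strategies of Theorem 4.1 use faster and faster bets, so they need not converge to a strategy. We now show that no such bets are needed at the optimum under the following conditions.

- **(H1)** After an orthogonal change of the coordinates of $W$, we have $\theta_1>0$, and $(a,c)$ is adapted to the filtration of $(W^2,\dots,W^n,B)$.
- **(H2)** The processes $a,c,\zeta,\varphi$ have continuous paths.
- **(H3)** Almost surely, $c_t\ne0$ for all $t<T$.

We also require that an investor at the disaster level is short of his target: almost surely,

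$$\gamma+h_t>0\quad\text{for all }t<T. \tag{11}$$

**Theorem 5.3.** *Suppose that the control is monotone and that (H1)–(H3) and (11) hold.*

*(i) For each $\lambda\ge0$, exactly one left-continuous plan minimizes (9). It satisfies $p_t=1_{\{t\le\tau\}}$, where $\tau$ is the first zero of $M$. The unique optimal strategy of $(\mathrm L(\lambda,\gamma))$ uses $v$ until $\tau$ and (6) afterwards.*

*(ii) If $\lambda^*$ maximizes $H$, then the optimal strategy of $(\mathrm L(\lambda^*,\gamma))$ satisfies (3) and is the unique optimal strategy of $(\mathrm A(\gamma,\alpha))$.*

**Proof.** See Appendix D. □

**Remark 5.1.** A write-off at positive surplus amounts to an instantaneous bet at fair odds. Spreading the bet over a time $\delta$ in the direction $W^1$ earns a premium of order $\sqrt\delta$. The proof shows that all the costs of the delay are $o(\sqrt\delta)$.

## 6. Solving the mean–variance model

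Only a search over the scalar $\gamma$ remains.

**Theorem 6.1.**

*(i) For any control (3),*

$$V=b_T-\frac1{4\omega}+\max_{\gamma\in\mathbb R}\{\gamma-\omega C(\gamma)\}, \tag{12}$$

*where $C(\gamma)$ is the value of the convex problem $(\mathrm R(\gamma,\alpha))$. A strategy is optimal for $(\mathrm{EMV}(\omega,\alpha))$ if and only if it is optimal for $(\mathrm A(\gamma^*,\alpha))$ for some maximizer $\gamma^*$. In that case $\gamma^*=\mathrm E[S_T]+1/(2\omega)$.*

*(ii) Suppose that the control is monotone, that (H1)–(H3) hold, and that almost surely*

$$V-b_T+\frac1{4\omega}+h_t>0\quad\text{for all }t<T. \tag{13}$$

*Then $(\mathrm{EMV}(\omega,\alpha))$ has an optimal strategy. Its optimal strategies correspond one-to-one to the maximizers $\gamma^*$, and are given by Theorem 5.3.*

**Proof.** For every strategy,

$$\mathrm E[S_T]-\omega\mathrm{Var}(S_T)=\max_\gamma\Big\{\gamma-\frac1{4\omega}-\omega\mathrm E[(S_T-\gamma)^2]\Big\},$$

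and the only maximizer is $\mathrm E[S_T]+1/(2\omega)$. The function $\sqrt C$ is 1-Lipschitz, and $C(\gamma)\ge e_0(S_0-h_0-\gamma)^2$ by (5). So the maximum in (12) is attained. Interchanging the suprema over $u$ and $\gamma$ proves (i).

By (12), every maximizer satisfies $\gamma^*\ge V-b_T+1/(4\omega)$. Thus (13) implies (11) at $\gamma^*$, and (ii) follows from Theorem 5.3. □

**Remark 6.1.** Condition (13) holds if $a\ge0$ and $V\ge b_T$, since then $h\ge0$. It also holds for all sufficiently small $\omega$ if $a$ is bounded below by a constant. Indeed, $h$ is then bounded below, and so is $V$ as $\omega\to0$.

## 7. Examples

**(1) Unhedgeable liabilities**

Let $l$ be a Brownian motion with drift, as in [7], so that $\nu,\beta,c$ are constant. Suppose that $c\ne0$ and $\theta\ne0$. Then $a$ is deterministic, $\zeta=0$ and $\varphi=c$. Conditions (H1)–(H3) hold for any number of assets and any $\beta$.

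Next let $b$ be constant and

$$dl_t=l_t(\bar\nu\,dt+\bar\beta\cdot dW_t+\bar c\cdot dB_t),\qquad l_0>0,\quad\bar c\ne0.$$

This is the continuous-time form of the liability in [10]. With $\bar a=\bar\nu-\theta\cdot\bar\beta$, we have

$$a=\bar al,\qquad h_t=(e^{\bar a(T-t)}-1)l_t,\qquad\zeta=h\bar\beta,\qquad\varphi=(l+h)\bar c.$$

So (H2) and (H3) hold. Condition (H1) holds whenever $\theta$ is not a multiple of $\bar\beta$: take the first coordinate along the component of $\theta$ orthogonal to $\bar\beta$. With two or more risky assets this is the generic case. Remark 6.1 applies when $\bar a\ge0$.

**(2) A fairly priced liability in a complete market**

Here (H3) fails, but the solution can be described more explicitly. Let $Z_t=\exp(-\theta\cdot W_t-|\theta|^2t/2)$ be the state price density.

**Theorem 7.1.** *Suppose that $d=0$, $a=0$, $\theta\ne0$, $\gamma>S_0$, and the control is monotone. Then $(\mathrm A(\gamma,\alpha))$ has a unique optimal strategy. For this strategy there are a constant $y>0$ and a deterministic barrier $z^*:[0,T)\to(0,\infty]$ such that*

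$$\tau\wedge T=\inf\{t<T:Z_t\ge z^*(t)\}\wedge T,$$

$$S_t=Z_t^{-1}\,\mathrm E\big[Z_T(\gamma-yZ_T)^+1_{\{\tau\ge T\}}\,\big|\,\mathcal F_t\big]\qquad(t\le\tau\wedge T).$$

**Proof.** See Appendix E. □

Until bankruptcy, the investor therefore replicates a put on the state price density, as in [8], but with a knock-out barrier. The strategy $u=0$ is feasible here, so $V-b_T\ge S_0$ and every maximizer in (12) exceeds $S_0$. Hence $(\mathrm{EMV}(\omega,\alpha))$ has an optimal strategy for every $\omega>0$, and each optimal strategy has this form.

## 8. Conclusion

In the continuous-time market considered here, strictly feasible bankrupt control can be handled without the Tchebycheff inequality. Up to a scalar search, the exact problem has the value of a convex program, and the embedded problem has no duality gap. Under the conditions of Theorem 5.3 or Theorem 7.1, the program yields the unique optimal strategy of the embedded problem.

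We have not proved that an optimal strategy exists for period-by-period bounds, or for a single risky asset correlated with an unhedgeable geometric liability. In those cases our results give the value, the multipliers and nearly optimal strategies. The proofs also use continuous trading, unrestricted positions and a continuous liability. They do not apply to the discrete-time model of [10], in which the surplus can overshoot the disaster level.

## Appendix A. The proof of Theorem 3.1

The inequality between the values holds because strategies define plans.

Take a minimizing sequence $(p^j,v^j)$. Since $(m-\gamma p)^2\le\Phi(p,m)$ for $p\le1$, the variables $M^j_T$ are bounded in $L^2$. By (7), so are the variables $\int_0^Tv^j\cdot dW^\theta$. By (4), the sequence $v^j$ is bounded in $\mathcal L^2$.

Let $\mathcal D\subset[0,T]$ be countable and dense, and contain $t_0,\dots,t_N$. Use weak compactness and Mazur's lemma, and then pass to a subsequence. We obtain convex combinations of the tails of the sequence for which $v^j\to v$ in $\mathcal L^2$ and, almost surely, $p^j_t\to p_t$ for all $t\in\mathcal D$. By convexity they still form a feasible minimizing sequence. For $t\notin\mathcal D$ put $p_t=\inf\{p_r:r\in\mathcal D,\ r<t\}$.

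Almost surely, $p^j\to p$ at $T$ and at every continuity point of $p$. Hence $\mu^j\to\mu$ weakly, and $\sup_t|M^j_t-M_t|\to0$ in $L^2$. Thus $M\ge0$ and $\pi^j\to\pi$. Dominated convergence gives $\mathrm E[\int G\,d\mu^j]\to\mathrm E[\int G\,d\mu]$. Fatou's lemma and the lower semicontinuity of $\Phi$ now show that $(p,v)$ is optimal.

## Appendix B. The proof of Theorem 4.1

(i) Let $(p,v)$ be a plan with finite cost $J$. We use the definitions of $M$, $J$ and $\pi$ also for pairs that may violate $M\ge0$.

*Step 1. A reserve of capital.* For $\varepsilon\in(0,1)$ put $\eta=\varepsilon^{3/2}$ and

$$p^\varepsilon_0=1,\qquad p^\varepsilon_t=(1-\varepsilon)p_t+\eta\quad(t>0),\qquad v^\varepsilon=(1-\varepsilon)v.$$

Then $M^\varepsilon=(1-\varepsilon)M+\varepsilon S_0-\eta L$, so

$$\mathrm P\big(\min_tM^\varepsilon_t\le\varepsilon S_0/2\big)\le\mathrm P\big(\max_tL_t\ge S_0/(2\sqrt\varepsilon)\big)\to0\quad(\varepsilon\to0). \tag{B.1}$$

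Also $\mu^\varepsilon=(1-\varepsilon)\mu+(\varepsilon-\eta)\delta_0$, where $\delta_t$ denotes the unit mass at $t$. By subadditivity,

$$\Phi(p^\varepsilon_T,M^\varepsilon_T)\le(1-\varepsilon)\Phi(p_T,M_T)+(\varepsilon S_0-\eta L_T-\gamma\eta)^2/\eta.$$

The last term tends to $0$ in $L^1$. Hence $\limsup J^\varepsilon\le J$ and $\pi^\varepsilon\to\pi$.

*Step 2. Finitely many write-offs.* Fix $\varepsilon$. Take a grid $0=r_0<\dots<r_m=T$ containing all the $t_k$. Put $q_{-1}=1$ and $q_j=q_{j-1}\wedge\tilde q_j$, where

$$\tilde q_j=\begin{cases}\mathrm E[p^\varepsilon_{r_{j+1}}|\mathcal F_{r_j}]&\text{if }r_{j+1}\in\{t_1,\dots,t_N\},\\ p^\varepsilon_{r_j}&\text{otherwise.}\end{cases}$$

Each $q_j$ is $\mathcal F_{r_j}$-measurable and at least $\eta$. Let $\bar p_0=1$ and $\bar p=q_j$ on $(r_j,r_{j+1}]$. Let $\bar M,\bar J,\bar\pi$ belong to $(\bar p,v^\varepsilon)$.

Martingales of our filtration are continuous. So, as the mesh tends to $0$, $\bar p\to p^\varepsilon$ almost surely at each $t_k$ and at each continuity point. As in Appendix A, $\sup_t|\bar M_t-M^\varepsilon_t|\to0$ in $L^2$ and $\bar\pi\to\pi^\varepsilon$. Since $\bar p\ge\eta$, also $\bar J\to J^\varepsilon$.

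Let $\Omega_0=\{\min_t\bar M_t\le0\}$. By (B.1), $\mathrm P(\Omega_0)$ is as small as we wish if first $\varepsilon$ and then the mesh are small.

*Step 3. Replacing write-offs by bets.* Fix the grid and let $\Delta$ be smaller than all its spacings. On $[r_j,r_{j+1}]$ put $R^j=\bar M/q_j$, so that

$$dR^j=(v^\varepsilon/q_j)\cdot dW^\theta-dL.$$

Let $d_j=(1-q_j/q_{j-1})R^j_{r_j}$. On $A_j=\{\bar M_{r_j}>0\}$, consider the gain

$$X^j_t=\int_{r_j}^t(r_j+\Delta-r)^{-1/2}(dW^1_r+\theta_1dr),$$

stopped at the first time $\rho_j$ at which it equals $d_j$ or $d_j-R^j_t$. The unstopped integral has infinite quadratic variation at $r_j+\Delta$, and its total drift is at most $2|\theta|\sqrt\Delta$ in absolute value. Hence $\rho_j<r_j+\Delta$. The stopped gain is bounded by $\sup|R^j|\in L^2$, so its integrand belongs to $\mathcal L^2$.

Let $I_j=A_j\cap\{X^j_{\rho_j}=d_j\}$ be the event that the bet is won. On $A_j$,

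$$X^j_{\rho_j}=d_j-R^j_{\rho_j}1_{I_j^c},\qquad\big|\mathrm E[X^j_{\rho_j}|\mathcal F_{r_j}]\big|\le2|\theta|\sqrt\Delta.$$

Since $R^j_{\rho_j}\to R^j_{r_j}$ in $L^1$ as $\Delta\to0$, it follows that

$$\mathrm P(I_j|\mathcal F_{r_j})\to1_{A_j}\,q_j/q_{j-1}\quad\text{in probability}. \tag{B.2}$$

Let $\chi_j$ be the indicator of $I_0\cap\dots\cap I_j$, with $\chi_{-1}=1$. We claim that for every integrable $\xi$,

$$\mathrm E[\xi\chi_j]\to\mathrm E[\xi q_j1_{A_0\cap\dots\cap A_j}]\qquad(\Delta\to0). \tag{B.3}$$

Indeed, $\chi_j$ is $\mathcal F_{r_j+\Delta}$-measurable, and $\mathrm E[\xi|\mathcal F_{r_j+\Delta}]\to\mathrm E[\xi|\mathcal F_{r_j}]$ in $L^1$. Therefore

$$\mathrm E[\xi\chi_j]=\mathrm E\big[\mathrm E[\xi|\mathcal F_{r_j}]\,\chi_{j-1}\,\mathrm P(I_j|\mathcal F_{r_j})\big]+o(1),$$

and (B.3) follows from (B.2) by induction on $j$.

Define a strategy as follows. Until bankruptcy, on $(r_j,r_{j+1}]$, hold $v^\varepsilon/q_j$ together with the $j$th bet. After bankruptcy use (6). By induction, up to bankruptcy,

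$$S_t=R^j_t-d_j+X^j_{t\wedge\rho_j}\qquad(r_j\le t\le r_{j+1}).$$

If $\tau\ge T$, then all bets were won and $S_T=\bar M_T/q_{m-1}$. Outside $\Omega_0$, bankruptcy occurs exactly at the end of the first lost bet. Thus

$$\mathrm E[(S_T-\gamma)^2]\le\mathrm E\Big[\chi_{m-1}\Big(\frac{\bar M_T}{q_{m-1}}-\gamma\Big)^2+1_{\Omega_0^c}\sum_j(\chi_{j-1}-\chi_j)G_{\rho_j}+1_{\Omega_0}G^*\Big].$$

By (B.3) and the continuity of $G$, the upper limit of the right side as $\Delta\to0$ is at most $\bar J+\mathrm E[1_{\Omega_0}G^*]$. Taking $\xi=1_{\Omega_0^c}$ in (B.3) gives

$$\limsup_{\Delta\to0}\big|\mathrm P(t_{k-1}\le\tau<t_k)-\bar\pi_k\big|\le\mathrm P(\Omega_0).$$

Choosing $\varepsilon$, the mesh and $\Delta$ small, in that order, proves (i).

(ii) Mix an optimal plan with the plan of a strictly feasible strategy, giving the latter a small weight. The mixture is strictly feasible and nearly optimal. By (i), some strategy satisfies (3) at nearly the same cost. Together with Theorem 3.1, this proves (ii).

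## Appendix C. The proof of Theorem 5.2

For $(\xi,\eta)\in L^2(\mathcal F_T)\times\mathcal L^2$, let $F(\xi,\eta)$ be the infimum of

$$\mathrm E\Big[\Phi(p_T,M_T+\xi)+\int K\,d\mu\Big]$$

over pairs $(p,v)$ with $p$ left-continuous, where the constraint $M\ge0$ is replaced by $M_T+\xi\ge0$ and $M+\eta\ge0$ a.e. The function $F$ is convex and nonnegative, and $F(0,0)=H(\lambda)+\lambda\cdot\alpha$. It is lower semicontinuous by the argument of Appendix A, followed by passage to the left-continuous version. The Fenchel–Moreau theorem gives

$$F(0,0)=\sup_{(Y_T,\kappa)\in L^2\times\mathcal L^2}\ \inf_{\xi,\eta}\Big\{F(\xi,\eta)+2\mathrm E\Big[Y_T\xi+\int_0^T\kappa\eta\,dt\Big]\Big\}.$$

The inner infimum is $-\infty$ unless $\kappa\ge0$. Since $\min_{m\ge0}\{\Phi(p,m)+2ym\}=p\psi(y)$, for $\kappa\ge0$ it equals

$$\inf_{p,v}\mathrm E\Big[p_T\psi(Y_T)+\int K\,d\mu-2Y_TM_T-2\int_0^T\kappa M\,dt\Big],$$

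with no constraint on $M$.

Put $Y_t=\mathrm E[Y_T+\int_t^T\kappa\,dr\,|\,\mathcal F_t]$ and write $dY=-\kappa\,dt+\tilde z\cdot dW+z\cdot dB$. Integration by parts yields

$$\mathrm E\Big[Y_TM_T+\int_0^T\kappa M\,dt\Big]=Y_0S_0+\mathrm E\int_0^T\big(v\cdot(\theta Y+\tilde z)-p(aY+c\cdot z)\big)dt.$$

The infimum over $v$ is finite exactly when $\tilde z=-\theta Y$, that is, when $Y\in\mathcal Y$.

The remaining expression is affine in $p$. Every $p$ is the average over $r\in(0,1)$ of the processes $1_{\{t\le\sigma_r\}}$, where

$$\sigma_r=\inf\{t:\mu[0,t]\ge r\}\wedge T \tag{C.1}$$

is a stopping time. So the infimum over $p$ equals the infimum over stopping times.

## Appendix D. The proof of Theorem 5.3

**Lemma D.1.** *Suppose that the control is monotone and that (H1), (H2) and (11) hold. If a left-continuous plan minimizes (9), for any given initial capital $S_0>0$, then $\mu\{t:M_t>0\}=0$ almost surely.*

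**Proof.** Suppose not. Adjoin to $\mathcal F_0$ an independent uniform variable $U$, and write $\mathrm E_U$ for integration over $U$ alone. Let $\sigma=\sigma_U$ as in (C.1). Given $(W,B)$, the law of $\sigma$ on $[0,T)$ is $\mu$. Hence $A_0=\{\sigma<T,\ M_\sigma>0\}$ has positive probability. Put $m=1+p_{\sigma+}$.

Let $A\in\mathcal F_\sigma$ with $A\subset A_0$. A *continuation* on $A$ consists of an adapted random measure $\mu'$ on $[\sigma,T)$, of mass at most $m$, and a process $v'\in\mathcal L^2$, such that

$$M'_t:=M_\sigma+\int_\sigma^tv'\cdot dW^\theta-\int_\sigma^tp'\,dL\ge0,\qquad\text{where }p'_t=m-\mu'[\sigma,t).$$

Its cost is $\mathcal C'=\Phi(p'_T,M'_T)+\int K\,d\mu'$. The *reference continuation* is $\mu^0=\delta_\sigma+\mu|_{(\sigma,T)}$ together with $v$. Its cost $\mathcal C^0$ satisfies $\mathrm E[\mathcal C^0|\mathcal F_\sigma]=mK_\sigma-\Gamma_\sigma$, where

$$\Gamma_t=p_{t+}K_t+\int_{[0,t]}K\,d\mu-\mathrm E\Big[\Phi(p_T,M_T)+\int K\,d\mu\,\Big|\,\mathcal F_t\Big].$$

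Within each period $[t_{k-1},t_k)$, the process $\Gamma$ is continuous, and $d\Gamma-p\,dG$ is the differential of a continuous martingale.

*Step 1. No continuation has $\mathrm E[1_A(\mathcal C'-\mathcal C^0)]<0$.* Given a continuation, put

$$\mu''=\mu+\tfrac12\mathrm E_U[1_A(\mu'-\mu^0)],\qquad v''_t=v_t+\tfrac12\mathrm E_U[1_A1_{\{\sigma<t\}}(v'_t-v_t)].$$

Since $\mathrm E_U[1_A\mu^0]\le2\mu$, the measure $\mu''$ is nonnegative. By the stochastic Fubini theorem,

$$(p''_t,M''_t)=(p_t,M_t)+\tfrac12\mathrm E_U\big[1_A1_{\{\sigma<t\}}\big((p'_t,M'_t)-(p_t,M_t)\big)\big].$$

The right side is an average of nonnegative pairs. So $(p'',v'')$ is a plan in the original filtration. By Jensen's inequality, its cost (9) exceeds that of $(p,v)$ by at most $\frac12\mathrm E[1_A(\mathcal C'-\mathcal C^0)]$. Minimality proves the claim.

*Step 2. $\Gamma_\sigma>0$ on $A_0$.* On $A=A_0\cap\{\Gamma_\sigma\le0\}$ put $\varepsilon=\min\{1,(\gamma+h_\sigma)/M_\sigma\}$, which is positive by (11). Form a continuation as the sum of three parts:

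- $1-\varepsilon$ times $(\mu|_{(\sigma,T)},v)$, with capital $(1-\varepsilon)M_\sigma$;
- a mass $\varepsilon p_{\sigma+}$ without capital, written off at $\sigma$;
- a unit mass with capital $\varepsilon M_\sigma$, which follows (6) and is written off if its surplus reaches $0$ before $T$.

By (5) and the monotonicity of $\ell$, the conditional cost of the third part is at most $g_\sigma(\varepsilon M_\sigma)+\ell(\sigma)$. This is less than $K_\sigma$, because $0<\varepsilon M_\sigma\le\gamma+h_\sigma$. Subadditivity of $\Phi$ gives

$$\mathrm E[\mathcal C'|\mathcal F_\sigma]<mK_\sigma-(1-\varepsilon)\Gamma_\sigma\le\mathrm E[\mathcal C^0|\mathcal F_\sigma]\quad\text{on }A.$$

By Step 1, $\mathrm P(A)=0$.

*Step 3. Localization.* By (H2) and Itô's formula, $G$ is the sum of a continuous local martingale and $\int_0^t\bar G_r\,dr$, with $\bar G$ continuous. Put

$$\Xi_t=|a_t|+|c_t|+G_t+|\bar G_t|+|\Gamma_t|+\int_0^t|v|^2dr.$$

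For a constant $\Lambda$, let $A$ be the part of $A_0$ on which $\Xi_\sigma<\Lambda$, $1/\Lambda\le M_\sigma\le\Lambda$, and $\sigma+1/\Lambda$ lies in the same period as $\sigma$. Choose $\Lambda$ so that $\mathrm P(A)>0$. On $A$ define

$$D_t=-\int_\sigma^t\theta_1v^1_r\,dr-\int_\sigma^t(m-p)\,dL.$$

Let $\rho_0>\sigma$ be the first time after $\sigma$ at which $M_t\le M_\sigma/2$, or $|D_t|\ge M_\sigma/4$, or $\Xi_t\ge\Lambda$. For $0<\delta<1/\Lambda$, let $\rho=\rho_0\wedge(\sigma+\delta)$ on $A$, and $\rho=\sigma$ elsewhere.

*Step 4. A bet independent of the rest of the plan.* Adjoin a further independent Brownian motion $\widetilde W$. Exchange its increments with those of $W^1$ on $(\sigma,\rho]$. That is, with $\iota=1_{(\sigma,\rho]}$, put

$$d\widehat W^1=\iota\,d\widetilde W+(1-\iota)\,dW^1,\qquad dW^\circ=\iota\,dW^1+(1-\iota)\,d\widetilde W.$$

Let $\widehat W=(\widehat W^1,W^2,\dots,W^n)$. By Lévy's theorem, $(\widehat W,W^\circ,B)$ is a Brownian motion. We construct a continuation in the market driven by $\widehat W$, temporarily allowing an additional integral against $W^\circ$.

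On $A$ let

$$X_t=\frac{M_\sigma}{4\sqrt\delta}\big(\widetilde W_t-\widetilde W_\sigma+\theta_1(t-\sigma)\big),$$

stopped when $|X|$ reaches $M_\sigma/4$. On $[\sigma,\rho]$ this is a trading gain in the new market. Write off nothing before $\rho$, and put $M'=M+D+X$ on $[\sigma,\rho]$. Then

$$dM'=v^1dW^\circ+\sum_{i\ge2}v^i(dW^i+\theta_idt)+dX-m\,dL,$$

which is the required budget equation apart from the first term.

Since $|D+X|\le M_\sigma/2\le M$, we have $M'\ge0$ and $f:=M'_\rho/M_\rho\in[0,2]$. At time $\rho$, write off $m-fp_{\rho+}$. This amount is nonnegative because $m\ge2p_{\sigma+}$. Afterwards follow $f$ times $(\mu|_{(\rho,T)},v)$, which is possible because $W$ and $\widehat W$ have the same increments after $\rho$.

The conditional cost at time $\rho$ is $mK_\rho-f\Gamma_\rho$. With $y=\Gamma/M$, we obtain

$$\mathrm E[1_A(\mathcal C'-\mathcal C^0)]=\mathrm E\big[1_A\big(m(G_\rho-G_\sigma)-(\Gamma_\rho-\Gamma_\sigma)\big)\big]-\mathrm E[1_Ay_\rho D_\rho]-\mathrm E[1_Ay_\rho X_\rho]. \tag{D.1}$$

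*Step 5. Estimates as $\delta\to0$.* On $A$ we have $|y_\rho|\le2\Lambda^2$ and $y_\rho\to y_\sigma$.

On $[\sigma,\rho]$, the process $mG-\Gamma$ is bounded and has the bounded drift $(m-p)\bar G$. So the first expectation on the right of (D.1) is $O(\delta)$.

The finite-variation part of $D_\rho$ is bounded in absolute value by

$$\theta_1\sqrt\delta\Big(\int_\sigma^\rho|v|^2dr\Big)^{1/2}+2\Lambda\delta,$$

which is $o(\sqrt\delta)$ in $L^1$ by bounded convergence. The martingale part has $L^2$ norm at most $2\Lambda\sqrt\delta$ and is orthogonal to $1_Ay_\sigma$. Since $1_A(y_\rho-y_\sigma)\to0$ in $L^2$, the second expectation is $o(\sqrt\delta)$.

Finally, $\sigma$, $\rho$ and $y_\rho$ depend only on $(U,W,B)$, which is independent of $\widetilde W$. Let $T_\delta$ be the exit time from $(-1,1)$ of a Brownian motion with drift $\theta_1\sqrt\delta$. Scaling and optional stopping give

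$$\mathrm E[X_\rho|U,W,B]=\tfrac14M_\sigma\theta_1\sqrt\delta\;\mathrm E[r\wedge T_\delta]\big|_{r=(\rho-\sigma)/\delta}.$$

On $A$, almost surely $\rho-\sigma=\delta$ for all small $\delta$. By bounded convergence and Step 2,

$$\delta^{-1/2}\,\mathrm E[1_Ay_\rho X_\rho]\to\tfrac14\theta_1\,\mathrm E[1\wedge T_0]\,\mathrm E[1_A\Gamma_\sigma]>0.$$

Thus (D.1) is negative for small $\delta$. Fix such a $\delta$.

*Step 6. Return to the original market.* The paths $(W,B)$ and $(\widehat W,B)$ agree up to $\sigma$, and both continue as Brownian motions independent of $\mathcal F_\sigma$. So for every $\mathcal F_\sigma$-measurable $\xi$, the laws of $(\xi,U,W,B)$ and $(\xi,U,\widehat W,B)$ coincide. Consequently $\sigma$, $A$, $m$ and $M_\sigma$ are the same functionals of $(U,\widehat W,B)$ as of $(U,W,B)$. The same is true of $L$ and $K$, since by (H1) and uniqueness for the backward equation they do not depend on $W^1$.

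Take conditional expectations of $\mu'$, $M'$ and the position in $\widehat W$, given $(U,\widehat W,B)$. This preserves adaptedness and nonnegativity. It commutes with integration against $\widehat W^\theta$ and $L$, and it annihilates the integral against $W^\circ$. By Jensen's inequality it does not increase the expected cost.

The result is a continuation that is a functional of $(U,\widehat W,B)$. Evaluating the same functional at $(U,W,B)$ gives a continuation in the original market with the same expected cost. This contradicts Step 1. □

**Proof of the theorem.** (i) Let $(p,v)$ minimize (9), and let $\tau$ be the first zero of $M$. By Lemma D.1, $p=1$ on $[0,\tau\wedge T]$.

On $\{\tau<T\}$, conditions (H2) and (H3) make $a/|c|$ locally bounded after $\tau$. After localization, Girsanov's theorem gives an equivalent measure under which $W^\theta$ and $L$ are local martingales on an interval $[\tau,\tau']$ with $\tau'>\tau$. There $M$ is a nonnegative local martingale started at $0$, so it vanishes. Its quadratic variation is $\int(|v|^2+p^2|c|^2)dt$, and hence $p_{\tau+}=0$.

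After $\tau$, the process $M=\int_\tau^\cdot v\cdot dW^\theta$ is nonnegative, so $v=0$ by the same argument. Thus every minimizer is the plan of a strategy.

The average of two minimizers is a minimizer, so its first component takes only the values $0$ and $1$. The two minimizers therefore have the same $p$. Strict convexity of $\Phi(1,\cdot)$ shows that they have the same $M_T$, and (4) shows that they have the same $v$. The plan of any optimal strategy of $(\mathrm L(\lambda,\gamma))$ minimizes (9), and (5) determines the strategy after $\tau$. This proves (i).

(ii) By Theorem 3.1, problem $(\mathrm R(\gamma,\alpha))$ has a left-continuous optimal plan. By Theorem 5.1, this plan minimizes (9) for $\lambda=\lambda^*$. It is therefore the plan of the strategy in (i), which is thus feasible and has cost $C(\gamma)$. Any optimal strategy of $(\mathrm A(\gamma,\alpha))$ also solves $(\mathrm L(\lambda^*,\gamma))$, and so coincides with it.

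## Appendix E. The proof of Theorem 7.1

Here $h=0$, and $K_t=\gamma^2e_t+\ell(t)$ is deterministic and strictly increasing within each period. The hypotheses of Lemma D.1 hold. Take $\lambda=\lambda^*$, and let $(p,v)$ be any left-continuous minimizer of (9).

*Step 1. A stopping problem.* Every nonnegative $M_T\in L^2$ is attainable from the capital $\mathrm E[Z_TM_T]$, with $M_t=Z_t^{-1}\mathrm E[Z_TM_T|\mathcal F_t]\ge0$. The minimum of (9) is a finite convex function of the initial capital. It is $0$ at $\gamma$. It is positive at $S_0$, by (5) and Theorem 4.1(i). So it has a subgradient $-2y<0$ at $S_0$.

Hence $(p,M_T)$ minimizes

$$\mathrm E\Big[\Phi(p_T,M_T)+2yZ_TM_T+\int K\,d\mu\Big] \tag{E.1}$$

over left-continuous plans with arbitrary initial capital. It follows that $M_T=p_T(\gamma-yZ_T)^+$. It also follows that almost all the times $\sigma_r$ in (C.1) are optimal, from $(t,z)=(0,1)$, in the stopping problem

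$$\Psi(t,z)=\inf_{t\le\sigma\le T}\mathrm E\big[K_\sigma1_{\{\sigma<T\}}+\psi(yzZ_T/Z_t)1_{\{\sigma=T\}}\big].$$

The function $\Psi$ is continuous and nondecreasing in $z$, and $\Psi(t,z)\le\min\{K_t,2\gamma yz\}$. Thus $\{z:\Psi(t,z)=K_t\}$ has the form $[z^*(t),\infty)$, with

$$z^*(t)\ge z_0:=\gamma e_0/(2y).$$

An optimal stopping time can stop before $T$ only where the value equals the payoff. Therefore $\mu$ is carried by $\mathcal S=\{t<T:Z_t\ge z^*(t)\}$.

*Step 2. $M=0$ on $\mathcal S$.* Let $\sigma$ be a stopping time with $\sigma\in\mathcal S$ on $\{\sigma<T\}$. Writing off everything that remains at $\sigma$ gives another minimizer of (E.1), whose capital vanishes at $\sigma$ on $\{\sigma<T\}$.

The average of the two minimizers minimizes (9) for its own initial capital, which is positive. At $\sigma$ it has capital $M_\sigma/2$ and writes off at least $p_{\sigma+}/2$. If $M_\sigma>0$, then $p_{\sigma+}>0$ by the formula for $M_T$. Lemma D.1 therefore gives $M_\sigma=0$ on $\{\sigma<T\}$. The optional section theorem proves the claim.

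*Step 3. The whole liability is written off at the first zero $\tau$ of $M$.* By Lemma D.1, $\mu[0,\tau)=0$. Suppose that $t_{k-1}\le\tau<t_k$. Then $M=0$ after $\tau$.

Since $K$ is deterministic and $\Phi(p,0)=\gamma^2p$, replacing $\mu$ on $[\tau,T)$ by its conditional expectation given $\mathcal F_\tau$ leaves the cost unchanged. Moving any mass from $(\tau,t_k)$ to $\tau$ would then lower the cost. Hence $\mu(\tau,t_k)=0$.

The event $\{Z_t<z_0\text{ for all }t\in[t_k,T]\}$ has positive probability given $\mathcal F_\tau$. On this event $p_T=p_{\tau+}$ and $yZ_T<\gamma$. Since $M_T=0$, we conclude that $p_{\tau+}=0$.

Thus every minimizer is the plan of a strategy, and $\mu=\delta_\tau$ on $\{\tau<T\}$. By Steps 1 and 2, $\tau\wedge T$ is the first time in $\mathcal S$, or $T$ if there is none. The formula for $S$ follows from that for $M_T$. Feasibility, optimality and uniqueness follow as in the last two paragraphs of Appendix D.

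## References

[1] H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77–91.

[2] D. Li, W.L. Ng, Optimal dynamic portfolio selection: multiperiod mean–variance formulation, Math. Finance 10 (2000) 387–406.

[3] X.Y. Zhou, D. Li, Continuous-time mean–variance portfolio selection: a stochastic LQ framework, Appl. Math. Optim. 42 (2000) 19–33.

[4] W.F. Sharpe, L.G. Tint, Liabilities – a new approach, J. Portfolio Manage. 16 (1990) 5–10.

[5] M. Leippold, F. Trojani, P. Vanini, A geometric approach to multiperiod mean variance optimization of assets and liabilities, J. Econ. Dyn. Control 28 (2004) 1079–1113.

[6] M.C. Chiu, D. Li, Asset and liability management under a continuous-time mean–variance optimization framework, Insur. Math. Econ. 39 (2006) 330–355.

[7] S.X. Xie, Z.F. Li, S.Y. Wang, Continuous-time portfolio selection with liability: mean–variance model and stochastic LQ approach, Insur. Math. Econ. 42 (2008) 943–953.

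[8] T.R. Bielecki, H. Jin, S.R. Pliska, X.Y. Zhou, Continuous-time mean–variance portfolio selection with bankruptcy prohibition, Math. Finance 15 (2005) 213–244.

[9] S.S. Zhu, D. Li, S.Y. Wang, Risk control over bankruptcy in dynamic portfolio selection: a generalized mean–variance formulation, IEEE Trans. Autom. Control 49 (2004) 447–457.

[10] C. Li, Z. Li, Multi-period portfolio optimization for asset–liability management with bankrupt control, Appl. Math. Comput. 218 (2012) 11196–11208.

[11] H. Föllmer, P. Leukert, Quantile hedging, Finance Stoch. 3 (1999) 251–273.

[12] S. Basak, A. Shapiro, Value-at-risk-based risk management: optimal policies and asset prices, Rev. Financ. Stud. 14 (2001) 371–405.

[13] T. Leung, Q. Song, J. Yang, Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing, arXiv:1109.5316.

[14] B. Bouchard, G. Bouveret, J.-F. Chassagneux, A backward dual representation for the quantile hedging of Bermudan options, arXiv:1409.8219.

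[15] E. Bayraktar, V.R. Young, Maximizing utility of consumption subject to a constraint on the probability of lifetime ruin, arXiv:1206.6268.

[16] E. Bayraktar, V.R. Young, Proving regularity of the minimal probability of ruin via a game of stopping and control, arXiv:0704.2244.

[17] L. Pfeiffer, X. Tan, Y.-L. Zhou, Duality and approximation of stochastic optimal control problems under expectation constraints, SIAM J. Control Optim. 59 (2021) 3231–3260.

[18] A. Patil, A. Duarte, F. Bisetti, T. Tanaka, Strong duality and dual ascent approach to continuous-time chance-constrained stochastic optimal control, arXiv:2511.19451.

[19] B. Bouchard, L. Gnecco Heredia, L. Moreau, K.-A. Pham, Optimal control with expectation constraint in a smooth boundary case, arXiv:2607.24114.

[20] J.R. Baxter, R.V. Chacon, Compactness of stopping times, Z. Wahrsch. Verw. Gebiete 40 (1977) 169–181.

[21] S. Ceria, J. Soares, Convex programming for disjunctive convex optimization, Math. Program. 86 (1999) 595–614.

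[22] B. Biais, T. Mariotti, J.-C. Rochet, S. Villeneuve, Large risks, limited liability, and dynamic moral hazard, Econometrica 78 (2010) 73–118.

[23] M. Schweizer, Mean–variance hedging for general claims, Ann. Appl. Probab. 2 (1992) 171–179.

[24] N. El Karoui, S. Peng, M.C. Quenez, Backward stochastic differential equations in finance, Math. Finance 7 (1997) 1–71.
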